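# Randomized O(Δ/log Δ)-Approximation Algorithm for Column-Sparse Covering with Arbitrary Constraints and Submodular Cost of Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koufogiannakis and Young gave a greedy Δ-approximation algorithm for minimizing a non-decreasing submodular cost subject to arbitrary monotone constraints, each on at most Δ variables. We improve this ratio for large Δ, using two further parameters. The *column sparsity* $D$ bounds the number of constraints per variable. The *overlap* $K$ bounds the factor lost by pricing the variables separately, so $K=1$ for linear costs. Put $R=\Delta/\ln(\Delta D)$ and $\lambda=\max\{1,\ln R/\ln(eK)\}$.

We give a randomized algorithm with expected ratio $\min\{\Delta,65\Delta/\lambda\}$. This is $O(\Delta/\log\Delta)$ when $K$ is constant and $D\le\exp(\Delta^{1-\varepsilon})$ for a fixed $\varepsilon>0$. For 0/1 variables and linear costs the ratio is $(1+o(1))\Delta/\ln R$ as $R\to\infty$. The algorithm uses polynomially many of the greedy algorithm's basic operations. Given $\Delta$, $D$ and $K$, it also works online against an oblivious adversary.

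For $D\ge\Delta^2$ both online ratios are optimal: the first up to a constant factor in the value-oracle model, and the second including its leading constant. Offline, ratio $o(\Delta/\log\Delta)$ is impossible in polynomial time for $D\ge\Delta^2$ unless NP ⊆ BPP.

## 1 Introduction

How well can a covering problem be approximated when nothing is known about its constraints except that they are monotone and sparse? The general answer so far is the theorem of Koufogiannakis and Young [14]: if each constraint involves at most Δ variables, a greedy algorithm has ratio Δ, offline and online, for every non-decreasing submodular cost. They also ask which cases allow a randomized online algorithm to do better.

Any substantial improvement needs a second parameter. For SET COVER with constant Δ, ratio $\Delta-\varepsilon$ is Unique-Games-hard [11]. For VERTEX COVER, ratio 2 is optimal with oracle-given submodular costs [7], and it is optimal online [20]. The usual second parameter is the number $D$ of constraints per variable, written $\widehat\Delta$ in [14]. Covering integer programs (CIP) admit ratio $O(\log D)$ offline [12] and $O(\log\Delta\log D)$ online [8]. Those algorithms depend on the constraints being linear. For arbitrary constraints with $D\ge\Delta$, we know of no earlier polynomial-time ratio $o(\Delta)$, even for unit costs.

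We show that with arbitrary constraints, column sparsity saves a logarithmic factor, and in general no more (see Fig. 1).

| problem | ratio | comment | where |
|---|---|---|---|
| SET COVER, submodular cost | $\Delta$ | offline | [10] |
| MONOTONE COVER | $\Delta$ | deterministic, offline and online | [14] |
| MONOTONE COVER | $\min\{\Delta,65\Delta/\lambda\}$ | randomized, offline and online | §2 |
| same, 0/1 variables, linear cost | $(1+o(1))\Delta/\ln R$ | randomized, offline and online | §3 |
| **lower bounds, $D\ge\Delta^2$** | | | |
| 0/1 variables, unit costs | $(1-o(1))\Delta/\ln R$ | online, unlimited time | §4 |
| 0/1 variables, overlap $K$ | $\Omega(\Delta/\lambda)$ | online, $2^{o(n)}$ value queries | §4 |
| 0/1 variables, unit costs | $\Omega(\Delta/\log\Delta)$ | offline, unless NP ⊆ BPP | §5 |

**Fig. 1.** Earlier and new bounds. The $o(1)$ terms vanish as $R\to\infty$.

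We use the definition of **monotone covering** from the journal version of [14]. There are $n$ variables $x_j\in[0,u_j]$, where $u_j\le\infty$. The cost $c$ is continuous, non-decreasing and submodular: $c(x)+c(x')\ge c(x\wedge x')+c(x\vee x')$. We normalize $c(\mathbf 0)=0$, so $c(x\vee x')\le c(x)+c(x')$. Each constraint $S$ is a set of vectors closed upwards and under limits. It depends on a set $\mathsf{vars}(S)$ of at most Δ variables, where $\Delta\ge2$. The goal is a cheapest vector lying in every $S$, and we assume its cost $\mathsf{opt}$ is finite. Online, the constraints arrive one at a time and the solution may only increase. The adversary is oblivious.

Let $\ell_j(z)=c(ze_j)$ be the cost of raising variable $j$ alone to $z$. The cost has **overlap** at most $K$, where $K\ge1$, if

$$\textstyle\sum_j\ell_j(x_j)\le K\,c(x)\quad\text{for all }x.$$

Every cost has overlap at most $n$. Separable costs have overlap 1. A sum of non-decreasing submodular terms, each on at most $K$ variables, has overlap at most $K$. Throughout,

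$$R=\frac{\Delta}{\ln(\Delta D)},\qquad \lambda=\max\Big\{1,\frac{\ln R}{\ln(eK)}\Big\}.$$

For 0/1 variables, take $u_j=1$, apply the constraints to $\lfloor x\rfloor$, and round the output down. A submodular set function $f$ is replaced by its Lovász extension $c(x)=\int_0^1f(\{j:x_j\ge\theta\})\,d\theta$. Integrating over $\theta$ shows that submodularity and the overlap bound carry over.

Section 2 gives the algorithm and proves the ratio $\min\{\Delta,65\Delta/\lambda\}$. Like the greedy algorithm, it pays equally for all variables of a constraint. It also samples random solutions, and makes one large payment for a variable that is pivotal in an unlucky sample.

Section 3 sharpens the analysis for 0/1 variables and linear costs. When $D$ is polynomial in Δ, the ratio becomes $(1+o(1))\Delta/\ln\Delta$.

Section 4 proves the matching online lower bounds. These answer the question of [14] in terms of our parameters: for $D\ge\Delta^2$ and costs given by a value oracle, with subexponentially many queries, ratio $o(\Delta)$ is attainable exactly when $\lambda\to\infty$.

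Section 5 proves the offline hardness result. Section 6 relates the proofs to earlier techniques.

The gain is asymptotic. It gives nothing for small Δ, as in VERTEX COVER, and the running time is a polynomial of high degree.

**Alternatives: bounds in terms of the number of variables.** With unlimited time, unweighted online SET COVER with $n$ sets has randomized ratio $\tilde O(\sqrt n)$ [13], and Doron-Arad and Naor prove an $\Omega(\sqrt n)$ lower bound [5]. Hoppenworth et al. prove an $\exp(\Omega(\sqrt{\log n}))$ online lower bound for submodular-cost covering [9]. For one constraint given by a membership oracle, Esmer et al. obtain constant ratios in exponential time [6]. Chlamtáč et al. give ratios polynomial in the instance size for monotone circuits of bounded depth [4].

## 2 The Pivot Algorithm for Monotone Covering (Alg. 1)

Let $a_j(w)=\max\{z:\ell_j(z)\le w\}$ be the largest value of variable $j$ that budget $w$ buys. For a constraint $S$, let $b_S$ be the least $w\ge0$ such that the values $a_j(w)$, $j\in\mathsf{vars}(S)$, satisfy $S$. Let $g^S$ be the vector of those values, with zeros elsewhere. Then $g^S\in S$ and $c(g^S)\le\Delta b_S$.

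We count three *basic operations*:

- testing whether a vector lies in $S$;
- raising one variable as far as a given increase in cost allows;
- computing $b_S$, which is the generic step size of [14] at $x=\mathbf 0$.

For 0/1 variables each takes polynomial time given membership and value oracles. Indeed, the Lovász extension has at most $n$ linear pieces along a coordinate, and $b_S$ is zero or the cost of a single variable. We assume exact arithmetic and sampling of reals.

**Payments and offers.** The algorithm keeps a vector $x$ and the total amount $y_j$ paid so far for each variable. It converts payments into random values by an *offer rule*. This is a function $v_j(y,\omega)\ge a_j(y)$ for each $j$, non-decreasing in $y$ and non-increasing in the *mark* $\omega>0$. Given one mark per variable, define the vector $X[\omega]$ by

$$X[\omega]_j=\max\{x_j,\ v_j(y_j,\omega_j)\}.$$

The rule and a parameter $\eta\in(0,1]$ are chosen later.

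**Trials.** A *trial* for $S$ gives each $j\in\mathsf{vars}(S)$ an independent unit-intensity Poisson process of points (time, mark) in $(0,\infty)^2$. Let $\omega_j(t)$ be the least mark of $j$ up to time $t$. It is exponential with rate $t$. The vector $X(t)=X[\omega(t)]$ is non-decreasing in $t$.

The trial *ends* at the first $t\in[1,1+\eta]$ with $X(t)\in S$. If there is no such $t$, the trial *fails* and its ending time is $\infty$. If it ends at a time in $(1,1+\eta]$, its *pivot* is the variable whose point arrived at that time. Other trials have no pivot.

After time 1, the mark $\omega_j(t)$ jumps at rate $\omega_j(t)$ to a uniformly chosen smaller value. Its expected number of jumps by time $1+\eta$ is $\ln(1+\eta)$. So a trial takes $O(\Delta)$ basic operations in expectation.

Set $T=4\Delta^4D$, $N=\Delta^2DT$ and $H=\sum_{i=1}^N1/i$. Then $H\le1+\ln N\le10\ln(\Delta D)$, so

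$$\Delta/H\ge R/10.\tag{1}$$

> **pivot algorithm for monotone covering** (alg. 1)
>
> 1. Let $x,y,z\leftarrow\mathbf 0$. Draw independent marks $\omega^\circ_j$, exponential with rate $1+\eta$.
> 2. For each constraint $S$, as it arrives:
>    - (a) If $b_S>0$, repeat $\mathsf{round}(S)$ until it reports "done".
>    - (b) For $j\in\mathsf{vars}(S)$, let $z_j\leftarrow\max\{z_j,X[\omega^\circ]_j\}$.
>    - (c) If $z\notin S$, let $z\leftarrow z\vee g^S$. (This is a *repair*.)
> 3. Return $z$.
>
> **subroutine** $\mathsf{round}(S)$, with $\beta=b_S/T$:
>
> 1. For each $j\in\mathsf{vars}(S)$ in turn, do $\mathsf{pay}(j,\beta)$.
> 2. Run $N$ independent trials for $S$.
> 3. Draw $i\in\{1,\dots,N\}$ with probability $1/(iH)$. If the last to end among trials $1,\dots,i$ has a pivot $j$, do $\mathsf{pay}(j,\eta\Delta\beta)$. (This is a *boost*.)
> 4. Report "done" if none of the $N$ trials failed.
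>
> **subroutine** $\mathsf{pay}(j,w)$: Add $w$ to $y_j$. Raise $x_j$ as far as possible while increasing $c(x)$ by at most $w$.

The online solution is $z$. It never decreases, and it satisfies every constraint seen so far. The rounds never look at $z$ or $\omega^\circ$, so the history of $(x,y)$ and of the trials is independent of $\omega^\circ$.

After step 1 of the $T$th round for $S$, we have $y_j\ge b_S$ for all $j\in\mathsf{vars}(S)$, and no trial can fail. Each constraint therefore takes at most $T$ rounds, and $O(TN\Delta)$ basic operations in expectation.

**Theorem 1.** *Given bounds $\Delta$, $D$ and $K$, monotone covering has a randomized online algorithm whose solution is always feasible and has expected cost at most $\min\{\Delta,65\Delta/\lambda\}\cdot\mathsf{opt}$. Its expected number of basic operations per constraint is polynomial in $\Delta$ and $D$.*

*Proof.* The idea is to compare each round with an optimal solution $x^*$. If the current state is far from $x^*$ on $\mathsf{vars}(S)$, the equal payments make progress about $\lambda$ times faster than the greedy analysis assumes. If it is close, a random sample covers $x^*$ on $\mathsf{vars}(S)$ with noticeable probability. The boost then reaches a variable that $x^*$ needs often enough to give the same progress.

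Three lemmas make this precise. They hold for any offer rule and any $\eta\in(0,1]$.

Fix an optimal solution $x^*$ for the whole sequence, and let $h_j=\ell_j(x_j^*)$. Call $j$ *short* if $x_j<x_j^*$. Write $\ln^+w=\max\{0,\ln w\}$, and define

$$\Phi=\eta\,\big[c(x\vee x^*)-c(x)\big]+\sum_j\int_{y_j}^\infty\ln^+\!\frac{h_j}{Kw}\,dw,\qquad d_j=\eta+\ln^+\!\frac{h_j}{Ky_j}.$$

The bracket is the residual cost used in [14].

**Lemma 1.** *The potential $\Phi$ is non-negative, starts at most $(1+\eta)\mathsf{opt}$, and never increases. If $j$ is short after $\mathsf{pay}(j,w)$, where $w>0$, then that payment lowers $\Phi$ by at least $wd_j$, with $d_j$ evaluated after the payment.*

*Proof.* Since $\int_0^a\ln(a/w)\,dw=a$, the initial value is $\eta\,\mathsf{opt}+\sum_jh_j/K\le(1+\eta)\mathsf{opt}$. For $x\le x'$, submodularity applied to $x'$ and $x\vee x^*$ gives

$$c(x')+c(x\vee x^*)\ge c(x'\vee x^*)+c(x).$$

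So the bracket never increases. Neither do the integrals.

Suppose $j$ is short after the payment. Then $x_j<u_j$, so by continuity $c(x)$ rose by exactly $w$. The vector $x\vee x^*$ did not change, so the bracket fell by $w$. The $j$th integrand is non-increasing, so its integral fell by at least $w\ln^+(h_j/(Ky_j))$. □

**Lemma 2.** *Condition on the state after step 1 of a round for $S$. Let $J$ be the set of short variables in $\mathsf{vars}(S)$, and let $\varepsilon=\prod_{j\in J}\Pr[X_j(1)\ge x_j^*]$. Let $\varphi$ be the probability that some trial of the round fails. Then a variable of $J$ is boosted with probability at least $\varepsilon\varphi\ln(1+\eta)/H$.*

*Proof.* For $t\in(1,1+\eta]$, let $p(t)=\Pr[X(t)\notin S]$ and

$$r_j(t)=\int_0^\infty\Pr\big[X(t)\notin S\text{ and }X(t)\vee v_j(y_j,\omega)e_j\in S\big]\,d\omega .$$

Points of $j$ arrive with unit intensity, independently of all earlier points. Hence $r_j(t)$ is the density of the event that a trial ends at time $t$ with pivot $j$. Put $r_J=\sum_{j\in J}r_j$. We first show that

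$$r_J(t)\ge\varepsilon\,p(t)/t.\tag{2}$$

Start from $X(t)$ and replace the marks of the variables in $J$, one at a time, by fresh independent exponentials with rate $t$. Every vector in this sequence has the law of $X(t)$.

With probability at least $p(t)\varepsilon$, the first vector is outside $S$ and the last is at least $x^*$ on $J$. Here we use that the second event depends only on the fresh marks, and that $t\ge1$. The last vector is then at least $x^*$ on all of $\mathsf{vars}(S)$, so it lies in $S$. Some replacement has therefore moved the vector into $S$.

The fresh mark of $j$ has density at most $t$ and is independent of the preceding vector. The new vector is at most the join of the preceding vector and the new offer. So replacing the mark of $j$ moves the vector into $S$ with probability at most $t\,r_j(t)$. Summing over $J$ proves (2).

The last to end among $i$ trials has its pivot in $J$ with probability $\int_1^{1+\eta}i\,r_J(t)(1-p(t))^{i-1}dt$. Average this with weights $1/(iH)$ and apply (2):

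$$\frac1H\int_1^{1+\eta}r_J(t)\sum_{i=1}^N(1-p(t))^{i-1}dt\ \ge\ \frac\varepsilon H\int_1^{1+\eta}\frac{1-(1-p(t))^N}{t}\,dt .$$

Since $p$ is non-increasing, the numerator is at least $1-(1-p(1+\eta))^N=\varphi$. □

**Lemma 3.** *Suppose $K\le\Delta$. Let $\alpha>0$ and $L\ge1$ be such that, at all times,*

$$\Pr[X_j(1)\ge x_j^*]\ge e^{-\alpha d_j}\quad\text{for each short }j\text{ with }y_j>0,\tag{3}$$

*and such that*

$$\eta^2\ln(1+\eta)\,R\,e^{-\alpha L}\ge10L.\tag{4}$$

*Then at the end $E\big[\sum_jy_j\big]\le\big((1+\eta)^2\Delta/L+1\big)\mathsf{opt}$. The expected sum of $c(g^S)$ over all repairs is at most $\mathsf{opt}$.*

*Proof.* Since $x^*\in S$, we have $b_S\le\sum_{j\in\mathsf{vars}(S)}h_j$. Therefore

$$\textstyle\sum_Sb_S\le D\sum_jh_j\le\Delta D\,\mathsf{opt}.\tag{5}$$

Consider a round for $S$, conditioned as in Lemma 2. Note that $\varphi$ is the probability that another round for $S$ follows. Call a boost *completing* if its variable was short before it and is not short after it. We claim that

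$$E[\text{decrease of }\Phi\text{ in the round}]\ \ge\ \beta L\varphi-\beta\Delta\Pr[\text{completing boost}].\tag{6}$$

*Case 1.* Suppose $\sum_{j\in J}d_j\ge L$. By Lemma 1, step 1 has already lowered $\Phi$ by at least $\beta L$.

*Case 2.* Otherwise (3) gives $\varepsilon\ge e^{-\alpha L}$. By Lemma 2, (1) and (4), a variable of $J$ is boosted with probability at least $L\varphi/(\eta^2\Delta)$. Since $d_j\ge\eta$, such a boost lowers $\Phi$ by at least $\eta^2\Delta\beta$ unless it is completing. This proves (6).

Let $I_S$ be the number of rounds for $S$, and let $\Phi_S$ be the decrease of $\Phi$ during them. At most Δ of their boosts are completing. Summing (6) over these rounds gives

$$E[\Phi_S]\ge\beta L\,(E[I_S]-1)-\beta\Delta^2 .$$

Hence $\beta E[I_S]\le E[\Phi_S]/L+2\Delta^2\beta$. A round pays at most $(1+\eta)\Delta\beta$ in total. So the expected payment for $S$ is at most

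$$(1+\eta)\Delta\,E[\Phi_S]/L+4\Delta^3b_S/T .$$

Sum over $S$, using Lemma 1, (5) and $T=4\Delta^4D$. This proves the first assertion.

For the second, let $p=p(1+\eta)$ be the failure probability of one trial in a given round. In the state used for the trials, $X[\omega^\circ]$ also lies outside $S$ with probability $p$, independently of the trials. A boost can only raise $X[\omega^\circ]$. So the round is the last one and is followed by a repair with probability at most $(1-p)^Np\le1/N$.

Thus $S$ is repaired with probability at most $T/N=1/(\Delta^2D)$ when $b_S>0$. When $b_S=0$, its repair is free. Now use $c(g^S)\le\Delta b_S$ and (5). □

We can now finish the proof of Thm. 1. If $\lambda\le65$, run the greedy algorithm of [14], which has ratio Δ. Otherwise $R=(eK)^\lambda>e^{65}$ and $K\le R\le\Delta$. Run Alg. 1 with

$$\eta=1,\qquad v_j(y,\omega)=a_j\big(y\max\{1,\omega^{-1/2}\}\big).$$

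We apply Lemma 3 with $\alpha=2\ln(eK)$ and $L=\lambda/4$.

To check (3), note that the probability is 1 if $y_j\ge h_j$. Otherwise it suffices that $\omega_j(1)\le(y_j/h_j)^2$, which has probability at least $\frac12(y_j/h_j)^2$. By the definition of $d_j$, we have $y_j/h_j\ge e^{1-d_j}/K$. As $d_j\ge1$, the probability is at least $e^{2-2d_j}/(2K^2)\ge(eK)^{-2d_j}$.

To check (4), note that $e^{-\alpha L}=R^{-1/2}$ and $L\le\frac14\ln R$. The inequality $\sqrt R\ln2\ge\frac52\ln R$ holds for $R>e^{65}$.

The final $z$ is at most the join of the final $X[\omega^\circ]$ and the repairs. The definition of $\mathsf{pay}$ gives $c(x)\le\sum_jy_j$. The offer for $j$ costs at most $y_j\max\{1,(\omega_j^\circ)^{-1/2}\}$. The multiplier is independent of $y_j$, and its mean is

$$1+\int_1^\infty\Pr[\omega_j^\circ<w^{-2}]\,dw\le1+\int_1^\infty2w^{-2}\,dw=3.$$

Therefore

$$E[c(z)]\le4\,E\Big[\sum_jy_j\Big]+\mathsf{opt}\le(64\Delta/\lambda+5)\,\mathsf{opt}.$$

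Finally $\Delta/\lambda\ge R/\ln R\ge5$. □

**Remark.** Randomization is needed online, even for $D=\Delta$ and unit costs. Given Δ variables, an adversary can keep demanding one that has not been bought. A deterministic algorithm buys all of them, while one suffices.

## 3 The Sharp Ratio for 0/1 Variables and Linear Cost

**Theorem 2.** *For 0/1 variables, linear cost and arbitrary monotone constraints, Alg. 1 can be set up, given $\Delta$ and $D$, to have expected ratio $(1+o(1))\Delta/\ln R$ as $R\to\infty$. It is online and runs in expected polynomial time given membership oracles.*

*Proof.* Set the variables of cost zero to 1 in advance, so that every $c_j>0$. Here $K=1$, we may take $x^*$ integral, and $x_j=a_j(y_j)=\min\{1,y_j/c_j\}$ at all times. Assume $\ln R\ge20$, and choose

$$\eta=\frac1{\ln R},\qquad v_j(y,\omega)=\begin{cases}1&\text{if }1-e^{-\omega}\le y/c_j,\\ a_j(y)&\text{otherwise.}\end{cases}$$

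Then $\Pr[X_j(t)=1]=1-(1-x_j)^t$. The output is $\lfloor z\rfloor$.

A short variable has $h_j=c_j$ and $\Pr[X_j(1)=1]=y_j/c_j\ge e^{-d_j}$. So (3) holds with $\alpha=1$. Take $L=\ln R-5\ln\ln R\ge1$. Since $\ln(1+\eta)\ge\eta/2$, the left side of (4) is at least $\frac12(\ln R)^2\ge10L$.

Given $y$, the probability that $X[\omega^\circ]_j=1$ is $1-(1-x_j)^{1+\eta}\le(1+\eta)y_j/c_j$. Lemma 3 now gives

$$E[c(\lfloor z\rfloor)]\le(1+\eta)E\Big[\sum_jy_j\Big]+\mathsf{opt}\le\Big(\frac{(1+\eta)^3\,\Delta}{\ln R-5\ln\ln R}+3\Big)\mathsf{opt}.$$

Since $\Delta\ge R$, the term 3 is of lower order. □

## 4 Matching Lower Bounds for Online Monotone Covering

**Theorem 3.** *Let $D\ge\Delta^2$, and consider randomized online algorithms for instances with 0/1 variables.*

*(a) For unit costs, every algorithm has competitive ratio at least $(1-o(1))\Delta/\ln R$ as $R\to\infty$, whatever its running time.*

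*(b) Let Δ exceed a suitable absolute constant, and let $K\ge1$ be an integer. For submodular costs of overlap at most $K$ given by a value oracle, every algorithm making $2^{o(n)}$ queries has competitive ratio at least $\Delta/(320\lambda)$. For $K=1$ no limit on queries is needed.*

Both parts use one distribution of instances. By Yao's principle it suffices to consider deterministic algorithms.

**The instances.** There are $m\le D$ phases. Phase $t$ has integer parameters $k_t\ge2$ and $q_t\ge1$, with $k_tq_t\le\Delta$ and $q_0=q_1\ge\dots\ge q_m$. The set of *positions* is

$$V=[k_1]\times\dots\times[k_m]\times[\rho],$$

where $\rho$ can be arbitrarily large. The variables are the pairs in $V\times[q_0]$.

For each $t$ and each suffix $(v_t,\dots,v_{m+1})$, draw an independent uniformly random injection $[q_t]\to[q_{t-1}]$. Write $\pi_{t,v}$ for the injection belonging to the suffix of $v$, and let $\sigma_v^t=\pi_{1,v}\circ\dots\circ\pi_{t,v}$. The variables $(v,\sigma_v^t(a))$ with $a\in[q_t]$ are *alive* in phase $t$.

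A *line* of phase $t$ is a set of $k_t$ positions that differ only in coordinate $t$. For each line, phase $t$ presents this constraint:

> for some $a\in[q_t]$, the variable $(v,\sigma_v^t(a))$ equals 1 for every $v$ on the line.

Each constraint has at most Δ variables. Each variable occurs at most once per phase, hence at most $D$ times.

Draw independent uniform labels $a_1,\dots,a_\rho\in[q_m]$, and let

$$P=\{(v,\sigma_v^m(a_{v_{m+1}})):v\in V\}.$$

The set $P$ is feasible, because $\pi_{t+1,v}\circ\dots\circ\pi_{m,v}(a_{v_{m+1}})$ is the same for all $v$ on a line of phase $t$. Also $|P|=|V|$.

For $p\in(0,1)$, let $k(p)$ be the least integer $k\ge2$ with

$$12p^{k-1}\le1-p\qquad\text{and}\qquad24\,\Delta\,p^{k-1}\ln\frac2{1-p}\le\ln D.\tag{7}$$

This is non-decreasing in $p$. Since $D\ge\Delta^2$, we have $R\le\Delta/\ln D\le\frac32R$. Consequently:

- for fixed $p$, $k(p)=(1+o(1))\ln R/\ln(1/p)$ as $R\to\infty$;
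- for $p\le\frac12$, $k(p)\le2+\ln(50\max\{1,R\})/\ln(1/p)$.

**Lemma 4.** *Let $k=k(p)$ and $q\le\Delta$. Take $k$ independent uniformly random subsets of $[q]$, with prescribed sizes whose average is at most $pq$. Their intersection is empty with probability at least $\frac12D^{-1/4}$.*

*Proof.* Set aside a smallest subset. It has size at most $pq$. Let $I$ be the intersection of the others. By the AM–GM inequality,

$$E|I|\le q\Big(\frac{kp}{k-1}\Big)^{k-1}\le e\,q\,p^{k-1}.$$

So with probability at least $\frac12$ we have $|I|\le6qp^{k-1}$, which is at most $q(1-p)/2$ by (7).

Fix such an $I$ and examine its elements in order. Given that the earlier ones avoid the smallest subset, the next one does so with probability at least

$$1-\frac{pq}{q-|I|}\ge\frac{1-p}{1+p}\ge\frac{1-p}2.$$

By (7), $\big(\frac{1-p}2\big)^{6qp^{k-1}}\ge D^{-1/4}$. □

Let $s$ be a positive integer with $D\ge4s$. A *$p$-stage* is a run of $\lfloor D/s\rfloor$ consecutive phases, all with $k_t=k=k(p)$ and $q_t=q=\lfloor\Delta/k\rfloor$. The same $q|V|$ variables are alive throughout a stage.

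**Lemma 5.** *Let $0<\theta<1$. At the end of a $p$-stage, the algorithm owns fewer than $(1-\theta)pq|V|$ alive variables with probability at most $4s/(\theta D^{1/4})$.*

*Proof.* Let $\delta$ be that probability. Consider any phase $t$ of the stage other than its first, and condition on the injections of the earlier phases.

Purchases are permanent. So with probability at least $\delta$, the algorithm owns fewer than $(1-\theta)pq|V|$ alive variables when phase $t$ starts. In that event, by Markov's inequality, at least a $\theta$ fraction of the $|V|/k$ lines have at most $pqk$ owned alive variables.

On such a line the maps $\pi_{t,v}$ are independent uniform permutations. Hence the sets $\{a:(v,\sigma_v^t(a))\text{ is owned when the phase starts}\}$ satisfy the hypothesis of Lemma 4. If their intersection is empty, the algorithm must buy a new alive variable on that line during the phase.

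The lines of a phase are disjoint. There are at least $D/(2s)$ such phases, and only $q|V|$ alive variables. Therefore

$$\frac D{2s}\cdot\delta\cdot\frac{\theta|V|}k\cdot\frac1{2D^{1/4}}\le q|V|.$$

The lemma follows because $kq\le\Delta\le\sqrt D$. □

*Proof of Thm. 3(a).* Fix $s\ge2$ and put $\theta=1/s$. Use $s-1$ stages, of which the $i$th is an $(i/s)$-stage. Let $Q_i$ be its value of $q$, and let $Q_s=0$. For $i<s$,

$$Q_i=(1+o(1))\,\Delta\ln(s/i)/\ln R.$$

By Lemma 5, the expected number of alive variables owned at the end of stage $i$ is at least $(1-o(1))(1-1/s)(i/s)Q_i|V|$. Given the past, each alive variable is no longer alive in stage $i+1$ with probability $1-Q_{i+1}/Q_i$. (After the last stage, regard all variables as no longer alive.) This happens only once to each variable. So the expected cost is at least

$$(1-o(1))\Big(1-\frac1s\Big)|V|\sum_{i=1}^{s-1}\frac is\,(Q_i-Q_{i+1})=(1-o(1))\Big(1-\frac1s\Big)\frac{|V|}s\sum_{i=1}^{s-1}Q_i .$$

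We have $\mathsf{opt}\le|V|$. As $s\to\infty$, the average $\frac1s\sum_{i<s}\ln(s/i)$ tends to $\int_0^1\ln(1/p)\,dp=1$. Letting $R\to\infty$ and then $s\to\infty$ proves (a). □

*Proof of Thm. 3(b).* Use a single $p$-stage, with $s=1$ and $p=1/(2K)$. Then $k\le10\lambda$, so $q\ge\Delta/(20\lambda)$ for large Δ. There are $n=q|V|$ variables. Let $K$ divide $\rho$, put $u=n/K$, and define

$$c_0(X)=\min\{u,|X|\},\qquad c_P(X)=\min\big\{u,\ |X\setminus P|+\min\{2u/q,\,|X\cap P|\}\big\}.$$

Both are truncations of non-decreasing submodular functions, so both are submodular. Since $|P|=n/q$, we have $Kc_0(X)\ge Kc_P(X)\ge|X|$. Singletons cost at most 1, so both functions have overlap at most $K$. The true cost is $c_P$, for which $\mathsf{opt}\le2u/q$.

First run the algorithm with the oracle $c_0$. By Lemma 5 with $\theta=\frac12$, its final set has size at least $u/4$ with probability at least $\frac34$, when Δ is large. Condition on all the injections. The queries and the final set of this run do not depend on $a_1,\dots,a_\rho$.

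For any one of these sets $X$, fix $X'\subseteq X$ of size $c_0(X)$. If $|X'\cap P|\le2u/q$, then $c_P(X')=c_0(X)$, and so $c_P(X)=c_0(X)$. The count $|X'\cap P|$ is a sum of $\rho$ independent terms in $[0,|V|/\rho]$. Its mean is at most $u/q=|V|/K$. By Hoeffding's inequality it exceeds $2u/q$ with probability at most $e^{-2\rho/K^2}$.

Let $\rho\to\infty$ with the other parameters fixed, so that $n=\Theta(\rho)$. By a union bound over the $2^{o(n)}$ sets, the runs with $c_0$ and $c_P$ coincide and have equal cost with probability $1-o(1)$. The expected true cost is thus at least $u/8$, and the ratio is at least $q/16$.

When $K=1$, we have $c_P(X)=|X|$ for every $P$, so queries reveal nothing. □

In both parts the costs grow linearly with $\rho$. Allowing an additive constant in the competitive ratio therefore changes nothing.

## 5 Hardness of Offline Monotone Covering

**Theorem 4.** *There is an absolute constant $\delta>0$ such that the following holds for every sufficiently large fixed Δ and every $D\ge\Delta^2$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm has expected ratio $\delta\Delta/\ln\Delta$, even for 0/1 variables and unit costs.*

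Together with Thm. 1, this places the offline threshold at $\Theta(\Delta/\log\Delta)$ when $K$ and $\varepsilon>0$ are fixed and $\Delta^2\le D\le\exp(\Delta^{1-\varepsilon})$.

We use the main theorem of Chan [3]. Let $G$ be a finite abelian group and let $k\ge3$. Let $C$ be a proper subgroup of $G^k$ whose uniform distribution has uniform, pairwise independent coordinates. An instance is a distribution over *tests* $(v_1,\dots,v_k;a)$, where $a\in G^k$ and the vertices $v_i$ come from $k$ disjoint parts. A labeling $f$ of the vertices by $G$ passes the test if $(f(v_1),\dots,f(v_k))\in a+C$. Chan proves that for every $\varepsilon>0$ it is NP-hard to distinguish two cases:

- **yes:** some labeling passes with probability at least $1-\varepsilon$;
- **no:** every labeling passes with probability at most $|C|/|G|^k+\varepsilon$.

*Proof of Thm. 4.* Let $q$ be the largest power of two with $kq\le\Delta$, where $k=2\log_2q+3$. Then $q=\Omega(\Delta/\ln\Delta)$, and we may lower Δ to $kq$. Let $G=\mathbb F_q$, and let $C$ consist of the evaluations of the $q^2$ affine functions at $k$ distinct points. Take $\varepsilon=q^{-k}$.

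Suppose Chan's instance has $\nu$ vertices, and that $v$ occurs in a random test with probability $w(v)$. Make $\lceil\nu w(v)\rceil$ *copies* of $v$. There are at most $2k\nu$ copies in all. Create a variable for each pair (copy, label), giving at most $2\Delta\nu$ variables.

Sample $M=16\Delta\nu$ constraints independently, as follows. Draw a test, and a uniform copy $\hat v_i$ of each $v_i$. Require that, for some $g\in a+C$, all $k$ variables $(\hat v_i,g_i)$ equal 1. This constraint is monotone and has at most Δ variables. Any given copy occurs in it with probability at most $1/\nu$.

Delete every constraint containing a copy that occurs more than $\Delta^2$ times. By Markov's inequality, a given constraint is deleted with probability at most $k\cdot16\Delta/\Delta^2=16/q$. So fewer than $M/4$ constraints are deleted, except with probability at most $64/q$.

*The yes case.* At every copy, buy the label given by a good labeling. Buy $k$ more variables for each constraint still violated. This shows that $E[\mathsf{opt}]\le2k\nu+\varepsilon Mk\le3k\nu$.

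*The no case.* Fix a set $X$ of at most $\Delta\nu/8$ variables. It assigns a list of labels to each copy. Call a sampled constraint *light* if its $k$ lists have total size at most $\Delta/2$. The expected total is at most $|X|/\nu\le\Delta/8$, so a constraint is light with probability at least $\frac34$. For a light constraint the product of the list sizes is at most $(q/2)^k$.

Label each vertex by choosing a uniform copy and then a uniform label from its list, or any label if the list is empty. This labeling passes a random test with probability at least $(2/q)^k\Pr[\text{light and satisfied by }X]$. Hence

$$\Pr[\text{light and satisfied by }X]\le(q/2)^k\,(q^{2-k}+q^{-k})=\frac{q^2+1}{8q^2}\le\frac14 .$$

So $X$ violates each sampled constraint with probability at least $\frac12$. By Hoeffding's inequality, it violates at most $M/4$ of them with probability at most $e^{-M/8}=e^{-2\Delta\nu}$. There are at most $2^{2\Delta\nu}$ sets $X$. For large Δ, therefore, $\mathsf{opt}>\Delta\nu/8$ after the deletions with probability at least $\frac34$.

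An algorithm with expected ratio $q/100$ has expected cost at most $0.03\,\Delta\nu$ in the yes case. Its cost is then at most $\Delta\nu/8$ with probability at least $\frac34$. Such an algorithm distinguishes the two cases. □

## 6 Relation to Greedy, Rounding and Influence Methods

**Greedy and rounding.** The equal payments and the residual cost come from [14]. That analysis credits a step with one short variable. Lemma 1 credits all of them, and adds a logarithmic term for those far from being paid for. Fixing random thresholds in advance is a standard way to round online [1]. Repairing the few violated constraints is the alteration method [18].

**Influences.** Describing the growth of a monotone event through its pivotal variables goes back to Margulis and to Russo [17]. Inequality (2) uses the familiar device of resampling one coordinate at a time (see, e.g., [16]). The formula for the density $r_j$ is an instance of the Mecke equation [15, Thm. 4.1]. The ingredient added here is to boost the pivot of the slowest among a harmonically distributed number of trials. This handles all failure probabilities down to $1/N$ at a loss of only $H=O(\log(\Delta D))$, which is where $R$ comes from.

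**Lower bounds.** The constraints in Section 4 are the tribes functions of Ben-Or and Linial [2]. Hiding one cheap solution while fresh randomness spoils old purchases is also the plan of [5] and [9]. Our construction lets the tribe width grow with the density the algorithm has reached, which yields the exact constant. The pair $c_0,c_P$ follows Svitkina and Fleischer [19]. The degree reduction by sampling in Section 5 follows Trevisan [21].

We do not determine the leading constant offline, nor the offline threshold when $\ln D=\Delta^{1-o(1)}$. Our lower bounds also leave open the range $D<\Delta^2$.
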